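\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}
\def\A{\mathbf A}\def\M{\mathbf M}\def\G{\mathbf G}\def\I{\mathbf I}
\def\HH{\mathbf H}\def\Q{\mathbf Q}\def\bPi{\boldsymbol\Pi}
\def\one{\mathbf 1}\def\bb{\mathbf b}\def\e{\mathbf e}\def\g{\mathbf g}
\def\h{\mathbf h}\def\p{\mathbf p}\def\rr{\mathbf r}\def\bt{\mathbf t}
\def\uu{\mathbf u}\def\vv{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}
\def\y{\mathbf y}\def\z{\mathbf z}
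\def\bxi{\boldsymbol\xi}\def\bD{\boldsymbol\Delta}
\def\aamp{\alpha_{\rm AMP}}\def\ait{\alpha_{\rm IT}}
\DeclareMathOperator{\sgn}{sgn}

\title{\vspace{-1cm}Exact One-Bit MIMO Detection over Gaussian Channels:\\ Sharp-Peak Iterations Match Maximum Likelihood\\ above the Message-Passing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.3cm}

\begin{abstract}
\noindent One-bit MIMO detection seeks $\z^*\in\{-1,1\}^n$ from the signs of $m$ noisy linear measurements. Its maximum-likelihood model is a non-quadratic binary program. The sharp-peak penalty of Zhou, Li, Zhang and Luo performs well on it in experiments, but has no recovery guarantee. We study real i.i.d.\ Gaussian channels with $m\geqslant n$ and a known noise level $\varrho\in[0,1]$. We prove that no detector recovers a uniformly random signal with probability above $\exp(-n\Phi(-\sqrt J))+o(1)$, where $J$ is an explicit Fisher information. This bound is attained in $O(mn\log n)$ operations whenever $m/n$ exceeds the message-passing threshold $\aamp$ by a fixed margin; $\aamp$ is numerically $1.493$ and provably below $1.9$. The algorithm runs a constant number of message-passing steps, followed by sharp-peak proximal gradient steps on smoothed likelihoods. In particular, a noiseless binary perceptron is learned exactly in polynomial time from $\alpha n$ Gaussian examples for every $\alpha>\aamp$. In contrast, when $m/n$ is bounded, every convex model with a differentiable, strictly decreasing margin loss and a regularizer invariant under signed permutations misses a positive fraction of the bits, even without noise.
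\end{abstract}

\section{Introduction}
Recovering a binary vector from the signs of linear measurements is a basic task in communications and in learning. It is the detection problem of a multiple-input multiple-output (MIMO) receiver with one-bit converters \cite{CMH,SM}, and its noiseless case is the teacher--student binary perceptron \cite{Gy,STS}. One observes $\A\in\R^{m\times n}$ and
\begin{equation}\label{model}
\bb=\sgn(\A\z^*+\varrho\boldsymbol\varepsilon),\qquad \z^*\in\{-1,1\}^n,
\end{equation}
where $\boldsymbol\varepsilon$ is standard Gaussian. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\varrho>0$, maximum-likelihood (ML) detection is the binary program
\begin{equation}\label{ML}
\min_{\z\in\{-1,1\}^n}~f_\varrho(\z),\qquad\text{where}\quad f_s(\z):=-\sum_{j=1}^m\log\Phi\big(b_j(\A\z)_j/s\big).\tag{ML}
\end{equation}
Zhou, Li, Zhang and Luo \cite{ZLZL} treat binary programs by exact penalization with sharp-peak functions. With $\x=(\z+\one)/2$ and the simplest such function, their model reads
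\begin{equation}\label{EPM}
\min_{\x\in[0,1]^n}~f_\varrho(2\x-\one)+\mu\varphi(\x),\qquad \varphi(\x):=\sum_{i=1}^n\min\{x_i,1-x_i\}.\tag{EPM}
\end{equation}
For $m=2n$ and a signal-to-noise ratio (SNR) of 20 dB, they report a bit error rate of $0.001$, against at least $0.064$ for the other methods tested. Their theory gives convergence to a binary P-stationary point, that is, a fixed point of the proximal gradient map. It does not say whether this point is $\z^*$ or solves \eqref{ML}. This leaves three questions. When can $\z^*$ be recovered at all? Can the sharp-peak map find it? Would a convex relaxation do equally well?

\subsection{Related work}
Earlier guarantees concern either unquantized or one-bit observations, see Table \ref{tab}.

\begin{table}[t]
\centering\small
\caption{Recovery guarantees for Gaussian channels. Near-exact means $o(n)$ wrong bits.}\label{tab}
\begin{tabular}{llll}\hline
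Methods&References&Recovery&Conditions\\\hline
\multicolumn{4}{c}{Unquantized observations, $m=n$}\\\hline
Box relaxation&\cite{HL}&exact&SNR above about $4\log n$\\
Linear estimate and bit flips&\cite{Pa}&exact&SNR $\geqslant2\log n$\\\hline
\multicolumn{4}{c}{One-bit observations}\\\hline
Majority rule&\cite{FV}&exact&$m$ of order $n\log n$, $\varrho=0$\\
Message passing&\cite{BKMMZ}&near-exact&$m/n\to\alpha>\aamp$, $\varrho=0$\\
Algorithm \ref{alg}&This paper&exact, as often as ML&$\liminf m/n>\aamp$, $\varrho\in[0,1]$\\\hline
\end{tabular}
\end{table}

For unquantized observations, Hu and Lu \cite{HL} determined the block error probability of the box relaxation. Papailiopoulos \cite{Pa} recently reached the first-order ML threshold of square systems in polynomial time. In that setting the box relaxation loses only a factor of two in SNR. Celentano and Montanari \cite{CM} identified general barriers for convex penalties in linear regression.

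For noiseless one-bit observations, statistical physics predicts that perfect learning is possible above $m/n\approx1.25$ and is reached by local dynamics above $m/n\approx1.49$ \cite{Gy,STS}. Barbier et al.\ \cite{BKMMZ} proved the formula behind the first number. They obtained the second from the state evolution of generalized approximate message passing (AMP) \cite{Ra,JM}. Such results concern normalized errors at a fixed noise level, so they cannot distinguish $o(n)$ wrong bits from none. The same holds for the asymptotics of convex estimators with a fixed loss \cite{TPT}. Exact recovery by the majority rule uses order $n\log n$ examples \cite{FV}. Contraction estimates for projected gradient methods with one-bit data appear in \cite{MM,CY}, with sample sizes determined up to constant factors. To our knowledge, the block success probability of \eqref{ML} has been neither determined nor attained by an efficient method.

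Several of our ingredients are known. Refining a rough estimate by rounded gradient steps is a standard strategy, see \cite{GZ}. The initialization is the AMP of \cite{Ra,BKMMZ}, and the analysis of convex models uses Gordon's inequality in the two-sided manner of \cite{TOH}.

\subsection{Contribution and organization}
All results are proved in the following setting.

\begin{assumption}\label{ass}
The entries of $\A$ are i.i.d.\ $N(0,1/n)$ and independent of $\boldsymbol\varepsilon$ and $\z^*$. The numbers $m\geqslant n$ and $\varrho\in[0,1]$ are known and may depend on $n$ arbitrarily.
\end{assumption}
The SNR is then $\varrho^{-2}$. Write $\alpha:=m/n$ and
\begin{equation}\label{def-J}
J:=\frac{2\alpha}{\varrho}\int_\R\phi(\varrho u)\frac{\phi(u)^2}{\Phi(u)}\,du,\qquad P_n:=\exp\big(-n\Phi(-\sqrt J)\big),
\end{equation}
with $J=\infty$ and $P_n=1$ when $\varrho=0$. There are three contributions.

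\textit{1) A limit for all detectors.} No detector recovers a uniformly random $\z^*$ with probability above $P_n+o(1)$ (Theorem \ref{thm-converse}). For bounded $\alpha$, exact recovery therefore needs an SNR of order at least $\log^2n$.

\textit{2) An error floor for convex relaxations.} Suppose $\alpha$ is bounded. Take any convex, differentiable, strictly decreasing margin loss and any closed convex regularizer invariant under signed permutations. Then the minimizers miss a fraction of the bits that is bounded below uniformly in the loss, the regularizer and the noise level (Theorem \ref{thm-convex}). Unlike in the unquantized case, no increase in SNR repairs the box relaxation.

\textit{3) An algorithm that attains the limit.} If $\liminf\alpha>\aamp$, then sharp-peak iterations initialized by message passing recover $\z^*$ with probability $P_n+o(1)$ (Theorem \ref{thm-main}). They thus match ML throughout the critical window. Above the window, and for $\varrho>0$, they solve \eqref{ML} globally with probability tending to one. The ratio $m=2n$ is covered without any numerical computation.

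Section \ref{sec2} studies the functions $f_s$. Section \ref{sec3} proves the two impossibility results. Section \ref{sec4} presents and analyzes the algorithm, and Section \ref{sec5} concludes.

\subsection{Preliminaries}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Scalar functions act entrywise, and $\sgn(0)$ is a fair random sign. The letters $c,C$ denote positive absolute constants unless stated otherwise. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. We set
$$\vartheta:=(\log n)^{-2},\qquad \ell:=-\log\Phi,\qquad \psi:=-\ell'=\phi/\Phi.$$
Recall that $0<\psi(u)\leqslant1+|u|$, that $\ell''(u)=\psi(u)^2+u\psi(u)\in(0,1)$, and that $\ell'''$ is bounded. We use standard concentration inequalities and net arguments freely, see \cite{Ve}.

Replacing $\A$ by $\A\,{\rm Diag}(\z^*)$ does not change its law, so in proofs we take $\z^*=\one$ unless it is explicitly random. Let $\bt:=\A\one$, $\M:={\rm Diag}(\bb)\A$, $\w:=\M\one$ and $\bPi:=\I-\one\one^\top/n$. Since $\A\bPi$ is independent of $(\bt,\bb)$, we may write
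\begin{equation}\label{dec}
\M=\w\one^\top/n+\G\bPi/\sqrt n,\qquad f_s(\z)=\textstyle\sum_j\ell\big((\M\z)_j/s\big),
\end{equation}
where $\G$ has i.i.d.\ $N(0,1)$ entries and is independent of $\w$. The $w_j$ are i.i.d.\ copies of a variable $w$ with density $2\phi(x)\Phi(x/\varrho)$, read as $2\phi(x)1_{x>0}$ if $\varrho=0$.

We rely on two published results.

\textit{Gordon's inequality} \cite{Go,TOH}. Let $\x_a\in\R^n$, $\uu_b\in\R^m$ and $\chi_{ab}\in\R$ depend continuously on indices $a,b$ in compact sets. For independent standard Gaussian vectors $\g\in\R^n$ and $\h\in\R^m$,
\begin{equation}\label{gordon}
\PP\Big(\min_a\max_b\,[\uu_b^\top\G\x_a+\chi_{ab}]\leqslant0\Big)\leqslant2\,\PP\Big(\min_a\max_b\,[\|\x_a\|\h^\top\uu_b+\|\uu_b\|\g^\top\x_a+\chi_{ab}]\leqslant0\Big).
\end{equation}
By transposition, the same holds with $\min_b\max_a$ on both sides.

\textit{State evolution} \cite{Ra,JM}. Let $m/n\to\alpha_0$, and let $R_k:\R^2\to\R$ be Lipschitz and piecewise smooth. Starting from $V_0=0$, let $(Y_k,T)$ be centered Gaussian with $\E T^2=1$, $\E Y_kT=\E V_k$ and $\E Y_k^2=\E V_k^2$, and put
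$$V_{k+1}=\tanh\Big(\alpha_0\E\,\partial_2R_k(Y_k,T)+\sqrt{\alpha_0\E R_k(Y_k,T)^2}\;W\Big),\qquad W\sim N(0,1).$$
With $\vv^0=\mathbf 0$ and $\rr^{-1}=\mathbf 0$, define
\begin{equation}\label{SE}
\begin{aligned}
\p^k&=\A\vv^k-(1-\E V_k^2)\rr^{k-1},\qquad \rr^k=R_k(\p^k,\bt),\\
\vv^{k+1}&=\tanh\big(\A^\top\rr^k-\alpha_0\E[\partial_1R_k(Y_k,T)]\vv^k\big).
\end{aligned}
\end{equation}
For fixed $k$, the empirical laws of the entries of $(\p^k,\bt)$ and of $\vv^k$ converge to the laws of $(Y_k,T)$ and $V_k$. The convergence holds in probability, in the 2-Wasserstein distance.

\section{Smoothed Likelihood Functions}\label{sec2}
When $\varrho$ is small, $f_\varrho$ is nearly quadratic only in a tiny neighborhood of $\z^*$. Replacing $\varrho$ by a larger value $s$ widens this neighborhood, at the price of a noisier gradient step. This section quantifies both effects.

\begin{definition}
For $s\in[\varrho,1]$ with $s>0$, the curvature, the noise vector and the linearization error are
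$$J_s:=\frac{\alpha}{s^2}\E\,\ell''(w/s),\qquad \bxi^s:=-\frac{\nabla f_s(\one)}{J_s},\qquad \e^s(\bD):=\bD-\frac{\nabla f_s(\one+\bD)-\nabla f_s(\one)}{J_s}.$$
\end{definition}
The number $J_s$ depends only on $(\alpha,\varrho,s)$, and
\begin{equation}\label{step}
\z-\nabla f_s(\z)/J_s=\one+\bxi^s+\e^s(\z-\one).
\end{equation}

\begin{lemma}\label{lem-noise}
We have $c\alpha/s\leqslant J_s\leqslant C\alpha/s$, and $J_\varrho=J$ if $\varrho>0$. Moreover, $\bxi^s=\beta\one+\sigma\g$ for a standard Gaussian vector $\g$ and random scalars $\beta$ and $\sigma>0$. If $s\geqslant\vartheta$, the following hold with probability $1-O(n^{-1/2}\log^2n)$.
\begin{itemize}
\item[1)] $\sigma^2\leqslant Cs$ and $|\beta|\leqslant C(s^2+n^{-1/4})$.
\item[2)] If $s=\varrho$, then $\sigma^2=(1+O(n^{-1/4}))/J$ and $\beta=O(n^{-1/4})$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $s\geqslant\varrho$, the density of $U:=w/s$ is at most $2s\Phi(u)$ everywhere, and it is at least $s\phi(1)$ on $[0,1]$. Hence $\E\ell''(U)\geqslant cs$, while $\psi(U)^2$, $\psi(U)^4$, $|U|\psi(U)$ and $U^2\psi(U)^2$ all have means at most $Cs$. This gives the bounds on $J_s$. If $s=\varrho$, the density is $2\varrho\phi(\varrho u)\Phi(u)$, so $\E U\psi(U)=0$ by oddness. Thus $J_\varrho=\alpha\varrho^{-2}\E\psi(U)^2=J$.

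Let $\rr:=\psi(\w/s)$, $\g:=\G^\top\rr/\|\rr\|$ and $\bar g:=\one^\top\g/n$. By \eqref{dec}, $\bxi^s=\M^\top\rr/(sJ_s)$ has the stated form with
$$\sigma=\frac{\|\rr\|}{\sqrt n\,sJ_s},\qquad \beta=\frac{\w^\top\rr}{nsJ_s}-\sigma\bar g.$$
By Chebyshev's inequality, outside an event of probability $C/(s\sqrt n)$,
$$\big|\|\rr\|^2-m\E\psi(U)^2\big|\leqslant msn^{-1/4},\quad \big|\w^\top\rr-ms\E U\psi(U)\big|\leqslant ms^2n^{-1/4},\quad |\bar g|\leqslant n^{-1/4}.$$
Both claims follow because $c\alpha\leqslant sJ_s\leqslant C\alpha$ and $\alpha\geqslant1$.
\end{proof}

\begin{corollary}\label{cor-prob}
If $\varrho\geqslant\vartheta$, then $\PP(\min_i\xi_i^\varrho>-1+\theta)=P_n+o(1)$ for both $\theta=\vartheta$ and $\theta=-\vartheta$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem-noise} 2), the probability lies, up to $o(1)$, between two values $(1-\Phi(-x))^n$ with deterministic $x=\sqrt J(1+O(\vartheta))$. If $J>3\log n$, these values and $P_n$ tend to one. Otherwise $\Phi(-x)=(1+o(1))\Phi(-\sqrt J)$, because $\psi(u)\leqslant1+|u|$. It remains to note that $(1-p)^n-e^{-np}\to0$ uniformly in $p\in[0,1]$.
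\end{proof}

The next bound is uniform over all sparse perturbations, so it applies to iterates that depend on the data.

\begin{lemma}\label{lem-lin}
There is an absolute constant $C_0$ such that, for each $s$, the following holds with probability $1-O(1/n)$. For all $1\leqslant d\leqslant n$, all $\bD\in[-2,2]^n$ with at most $d$ nonzero entries, and all index sets $S$ with $|S|\leqslant d$,
$$\|\e^s(\bD)_S\|\leqslant C_0(d/n)^{1/4}s^{-2}\sqrt d.$$
\end{lemma}
\begin{proof}
Let $\delta:=d/n$ and $U:=S\cup{\rm supp}(\bD)$, so that $|U|\leqslant2d$. Put $\HH:=\nabla^2f_s(\one)$. By \eqref{dec},
$$\E\HH=J_s\I+\alpha s^{-2}\E[\ell''(w/s)(w^2-1)]\,\one\one^\top/n.$$
The $U\times U$ block of the last term has norm at most $4\alpha s^{-2}\delta$. For a fixed unit vector $\vv$, the number $ns^2\vv^\top\HH\vv$ is a sum of $m$ i.i.d.\ nonnegative terms, each bounded by the square of a standard Gaussian. Apply Bernstein's inequality on a $1/4$-net and take a union bound over $U$. With failure probability at most $2e^{-d\log(en/d)}$, all blocks $(\HH-\E\HH)_{UU}$ have norm at most $C\alpha s^{-2}\sqrt{d\log(en/d)/m}$. These failure probabilities sum over $d$ to $O(1/n)$. Since $J_s\geqslant c\alpha/s$, we get
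\begin{equation}\label{hess}
\|(\I-\HH/J_s)_{UU}\|\leqslant C\delta^{1/4}/s.
\end{equation}
A union bound over Gaussian submatrices also gives, with probability $1-O(1/n)$,
\begin{equation}\label{sub}
\|\M_{TU}\|^2=\|\A_{TU}\|^2\leqslant\frac Cn\Big(|T|\log\frac{em}{|T|}+|U|\log\frac{en}{|U|}\Big)
\end{equation}
for all nonempty row sets $T$ and column sets $U$. In particular, $\|\M\|^2\leqslant C\alpha$.

Let $\vv$ be a unit vector supported on $S$. As $\ell''$ and $\ell'''$ are bounded,
\begin{equation}\label{rem}
\big|\vv^\top(\nabla f_s(\one+\bD)-\nabla f_s(\one)-\HH\bD)\big|\leqslant\frac C{s^2}\sum_j|(\M\vv)_j|\,|(\M\bD)_j|\min\Big\{\frac{|(\M\bD)_j|}s,1\Big\}.
\end{equation}
Let $T:=\{j:|(\M\bD)_j|>\delta^{1/4}\}$. The rows outside $T$ contribute at most $Cs^{-3}\delta^{1/4}\alpha\sqrt d$. Since $\|\M\bD\|^2\leqslant C\alpha d$, we have $|T|\leqslant Cm\sqrt\delta$, and \eqref{sub} gives $\|\M_{TU}\|^2\leqslant C\alpha\delta^{1/4}$. So the rows in $T$ contribute at most $Cs^{-2}\delta^{1/4}\alpha\sqrt d$. Dividing \eqref{rem} by $J_s$ and using \eqref{hess} finishes the proof.
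\end{proof}

\section{Exact Recovery Theory}\label{sec3}
\subsection{Arbitrary detectors}
Let $P_{\rm opt}$ be the largest probability with which a detector, given $(\A,\bb)$, returns $\z^*$ when $\z^*$ is uniform on $\{-1,1\}^n$. For $\varrho>0$ the posterior is proportional to $e^{-f_\varrho}$, so $P_{\rm opt}$ is attained by a global minimizer of \eqref{ML}.

\begin{theorem}\label{thm-converse}
Under Assumption \ref{ass}, $P_{\rm opt}\leqslant P_n+o(1)$.
\end{theorem}
\begin{proof}
If $\varrho<\vartheta$, then $J\geqslant c\log^2n$ and $P_n\to1$, so there is nothing to prove. Let $\varrho\geqslant\vartheta$. We bound the probability that $\z^*=\one$ solves \eqref{ML}. Let $\bD$ have entry $-2$ at $i$ and zeros elsewhere. By Lemma \ref{lem-lin} with $d=1$, w.h.p.\ for all $i$,
$$f_\varrho(\one+\bD)-f_\varrho(\one)=J\int_0^1\big\langle x\bD-\bxi^\varrho-\e^\varrho(x\bD),\bD\big\rangle\,dx=2J\big(1+\xi^\varrho_i+O(n^{-1/4}\vartheta^{-2})\big).$$
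Thus optimality of $\one$ forces $\min_i\xi_i^\varrho>-1-\vartheta$, and Corollary \ref{cor-prob} applies.
\end{proof}

\subsection{Convex relaxations}
Consider the model
\begin{equation}\label{CR}
\min_{\z\in\R^n}~\sum_{j=1}^mL\big(b_j(\A\z)_j\big)+\Omega(\z).\tag{CR}
\end{equation}
Here $L:\R\to\R$ is convex and differentiable with $L'<0$. The function $\Omega:\R^n\to\R\cup\{\infty\}$ is proper, closed, convex, and invariant under permutations and sign changes of the coordinates. Both may depend on $(n,m,\varrho)$, but not on the data. Examples are the relaxations of \eqref{ML} to a box or a ball, and logistic regression with an $\ell_p$ penalty, $p\geqslant1$.

\begin{theorem}[Error floor]\label{thm-convex}
For every $\bar\alpha\geqslant1$ there is $c_*>0$ such that the following holds. Under Assumption \ref{ass} with $m\leqslant\bar\alpha n$, and for any $L$ and $\Omega$ as above, w.h.p.\ every minimizer $\z$ of \eqref{CR} has more than $c_*n$ indices with $z_iz_i^*\leqslant0$.
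\end{theorem}

For $\z\neq\mathbf 0$, let $\lambda(\z):=\one^\top\z/(\sqrt n\|\z\|)$ and $\nu(\z):=\|\bPi\z\|/\|\z\|$, so that $\lambda^2+\nu^2=1$. We first exclude the extreme angles.

\begin{lemma}\label{lem-angle}
In the setting of Theorem \ref{thm-convex}, there is $\epsilon\in(0,1)$, depending only on $\bar\alpha$, such that w.h.p.\ every minimizer with at most $\epsilon^2n$ nonpositive entries satisfies $\lambda\geqslant\epsilon$ and $\nu\geqslant\epsilon$.
\end{lemma}
\begin{proof}
W.h.p.\ $\|\M\|\leqslant B:=\sqrt{\bar\alpha}+2$. We choose positive constants $\omega,\omega_1,\omega_2,\omega_3,\epsilon$ in this order, each small enough in terms of $\bar\alpha$ and its predecessors.

Suppose a minimizer $\z$ violates the claim. Let $\rr$ be the unit vector in the direction of $-L'(\M\z)$. By optimality, a positive multiple of $\M^\top\rr$ lies in $\partial\Omega(\z)$. Changing the sign of $z_i$ leaves $\Omega$ unchanged, so the subgradient inequality gives
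\begin{equation}\label{kkt}
(\M^\top\rr)_i\geqslant0\quad\text{whenever } z_i>0.
\end{equation}
Rescale $\z$ to have norm $\sqrt n$ and put $\y:=\M\z$. Then $r_j$ is a positive nonincreasing function of $y_j$. We show that there are too few such vectors $\rr$ for \eqref{kkt} to hold.

\underline{Step 1: a net for $\z$.} If $\nu<\epsilon\leqslant\lambda$, then $\|\z-\one\|^2\leqslant2\epsilon^2n$. If $\lambda<\epsilon$, the positive entries of $\z$ sum to at most $2\epsilon n$, because the negative ones have total modulus at most $\epsilon n$. Setting the entries in $(0,1]$ to zero then moves $\z$ by at most $\sqrt{2\epsilon n}$ and leaves at most $3\epsilon n$ nonzero entries. Hence there is a deterministic set $\mathcal N$ of at most $e^{\omega_3n}$ vectors of norm $\sqrt n$ such that $\|\z-\z^\circ\|\leqslant\omega_3\sqrt n$ for some $\z^\circ\in\mathcal N$.

\underline{Step 2: a net for $\rr$.} For fixed $\z^\circ$, the entries of $\y^\circ:=\M\z^\circ$ are i.i.d.\ with density at most $2$, by \eqref{dec}. Apply the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $\mathcal N$. W.h.p.\ no interval of length $2\sqrt{\omega_3}$ contains more than $\omega_2m/2$ entries of any $\y^\circ$. Moreover, $|y_j-y_j^\circ|>\sqrt{\omega_3}$ for at most $B^2\omega_3n$ indices. So for every $x$, the sets $\{j:y_j\leqslant x\}$ and $\{j:y^\circ_j\leqslant x\}$ differ in at most $\omega_2m$ elements.

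Put $\eta:=\omega_1/\sqrt m$ and $\Lambda:=\lceil\omega_1^{-3/2}\rceil$. Up to an error of norm $\omega_1$, the vector $\rr$ equals
$$\max\{\rr-\Lambda\eta,0\}+\eta\sum_{l=1}^{\Lambda}1_{\{\rr\geqslant l\eta\}}.$$
The first term has norm at most one and at most $\omega_1m$ nonzero entries. We replace it by a point of an $\omega_1$-net of such vectors. Each set $\{\rr\geqslant l\eta\}$ is a sublevel set of $\y$, which we replace by the corresponding sublevel set of $\y^\circ$. This costs at most $\Lambda\omega_1\sqrt{\omega_2}\leqslant\omega_1$ in norm. There are at most $(m+1)^\Lambda(C/\omega_1^2)^{\omega_1m}$ outcomes. After normalization we obtain a set of at most $e^{\omega n}$ unit vectors, determined by $\y^\circ$, that contains some $\rr^\circ$ with $\|\rr-\rr^\circ\|\leqslant\omega$.

\underline{Step 3: a union bound.} Fix $\z^\circ$, condition on $(\w,\y^\circ)$, and fix $\rr^\circ$. Let $\Q$ be the orthogonal projector onto ${\rm span}(\one,\z^\circ)$. The matrix $\sqrt n\,\M(\I-\Q)=\G(\I-\Q)$ is independent of $(\w,\y^\circ)$. Hence $\sqrt n\,\M^\top\rr^\circ=\g+\vv$, with $\g$ standard Gaussian and $\vv$ in the range of $\Q$. Outside an event of probability $e^{-n/2}$ we have $\|\Q\g\|\leqslant\sqrt n$, and then $\|\M\|\leqslant B$ implies $\|\vv\|\leqslant(B+1)\sqrt n$.

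At least $n/2$ indices satisfy $Q_{ii}\leqslant4/n$, and for these $|v_i|\leqslant2B+2$. Let $p:=\Phi(-2B-3)$. With probability at least $1-e^{-pn/16}$, at least $pn/4$ of them have $g_i\leqslant-2B-3$, and so $g_i+v_i\leqslant-1$. Since $\omega+\omega_3<p/16$, this holds w.h.p.\ for all pairs $(\z^\circ,\rr^\circ)$ at once. Passing from $\rr^\circ$ to $\rr$ changes at most $B^2\omega^2n$ entries of $\sqrt n\,\M^\top\rr^\circ$ by one or more. Thus $\M^\top\rr$ has at least $(p/4-B^2\omega^2)n>\epsilon^2n$ negative entries, contradicting \eqref{kkt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-convex}]
Take $\epsilon$ from Lemma \ref{lem-angle}. Set $K:=(8+6\sqrt{2\bar\alpha})/\epsilon$ and $c_*:=\Phi(-K)/4$, so that $c_*\leqslant\epsilon^2/8$. Let $\mathcal S$ be the set of $\z\neq\mathbf 0$ with $\lambda\geqslant\epsilon$, $\nu\geqslant\epsilon$ and at most $c_*n$ negative entries. By the lemma, it suffices to show that the event $\mathcal E$ that some minimizer lies in $\mathcal S$ has probability $o(1)$. We condition on $\w$ and may assume $\|\w\|^2\leqslant2\bar\alpha n$. For standard Gaussian $\g\in\R^n$ and $\h\in\R^m$, define
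$$D(\z,\y):=\frac1{\|\z\|}\Big(\frac{\g^\top\bPi\z}{\sqrt n}-\Big\|\frac{\|\bPi\z\|}{\sqrt n}\h+\frac{\one^\top\z}n\w-\y\Big\|\Big).$$

\underline{Step 1: wrong signs increase $D$.} W.h.p.\ $\|\g\|^2\leqslant2n$, $\|\h\|^2\leqslant2\bar\alpha n$, and at least $2c_*n$ entries of $\g$ are below $-K$. We claim that on this event every $\z\in\mathcal S$ has a signed permutation $\z'$ with
\begin{equation}\label{gain}
D(\z',\y)\geqslant D(\z,\y)+c_*\epsilon/3\qquad\text{for all }\y.
\end{equation}
By homogeneity, assume $\|\z\|^2=n$. Since $\one^\top\z\geqslant\epsilon n$, the Cauchy--Schwarz inequality gives at least $\epsilon^2n/4$ indices $j$ with $z_j\geqslant\epsilon/2$. At least $\epsilon^2n/8$ of these also have $|g_j|\leqslant4/\epsilon$. Pair $\lfloor c_*n\rfloor$ such indices $j$ with distinct indices $i$ satisfying $g_i\leqslant-K$ and $z_i\geqslant0$. For each pair, set $z_i':=-z_j$ and $z_j':=z_i$, and leave the other entries unchanged.

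Let $Z$ be the sum of the chosen $z_j$, so $Z\geqslant c_*\epsilon n/3$ for large $n$. Each pair increases $\g^\top\z$ by $(-g_i-g_j)z_j+(g_j-g_i)z_i\geqslant(K-4/\epsilon)z_j$. Moreover, $\lambda$ changes by $2Z/n$, and $\nu=\sqrt{1-\lambda^2}$ changes by at most $4Z/(\epsilon n)$. Using $\g^\top\bPi\z=\g^\top\z-\lambda\g^\top\one$, we obtain
$$D(\z',\y)-D(\z,\y)\geqslant\Big(K-\frac4\epsilon-3-\frac{6\sqrt{2\bar\alpha}}\epsilon\Big)\frac Zn\geqslant\frac Zn,$$
which proves \eqref{gain}.

\underline{Step 2: comparison.} Fix $\zeta>0$ and suppose $\PP(\mathcal E\mid\w)\geqslant2\zeta$. Let $V$ be the optimal value of \eqref{CR}, and let $v$ be a median of $V$ given $\mathcal E$ and $\w$. Both $\mathcal E\cap\{V\leqslant v\}$ and $\{V\geqslant v\}$ have probability at least $\zeta$. Put $\Psi(\z,\y):=\sum_jL(y_j)+\Omega(\z)$ and
$$\mathcal K:=\{(\z,\y):\Psi(\z,\y)\leqslant v,~1/N\leqslant\|\z\|\leqslant N,~\|\y\|\leqslant N\}.$$
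This set is compact and invariant under signed permutations of $\z$. Choose $N$ so large that, with probability at least $\zeta/2$, some $\z\in\mathcal S$ has $(\z,\M\z)\in\mathcal K$. On that event,
$$\min_{(\z,\y)\in\mathcal K,\,\z\in\mathcal S}~\max_{\|\uu\|=1}~\uu^\top(\M\z-\y)/\|\z\|\leqslant0.$$
By \eqref{dec} and \eqref{gordon}, with $\g$ replaced by $-\g$, the maximum of $D$ over the same pairs is nonnegative with probability at least $\zeta/4$. By \eqref{gain}, $\PP(\max_{\mathcal K}D\geqslant c_*\epsilon/3)\geqslant\zeta/8$ for large $n$. The function $\max_{\mathcal K}D$ is $\sqrt{2/n}$-Lipschitz in $(\g,\h)$. Gaussian concentration therefore gives $\PP(\max_{\mathcal K}D\leqslant0)\leqslant e^{-c'n}$ for large $n$, with $c'>0$ depending only on $\bar\alpha$.

On the other hand, if $V\geqslant v$, the nonempty convex set $\{\M\z-\y:\Psi(\z,\y)<v\}$ misses the origin. So some unit vector $\uu$ satisfies $\uu^\top(\M\z-\y)\leqslant0$ whenever $\Psi(\z,\y)<v$. This inequality extends to $\mathcal K$, since $L$ is strictly decreasing. The transposed form of \eqref{gordon} now yields
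$$\zeta\leqslant\PP\Big(\min_{\|\uu\|=1}\max_{\mathcal K}\frac{\uu^\top(\M\z-\y)}{\|\z\|}\leqslant0\Big)\leqslant2\,\PP\big(\max_{\mathcal K}D\leqslant0\big)\leqslant2e^{-c'n}.$$
This is impossible once $n$ is large in terms of $\zeta$ and $\bar\alpha$.
\end{proof}

\section{Algorithm and convergence}\label{sec4}
Let $\bar s\in(0,1)$ be a small absolute constant, fixed in the proof of Theorem \ref{thm-local}. With $s_*:=\max\{\varrho,\vartheta\}$, the main iteration is
\begin{equation}\label{iter}
\z^{k+1}=\sgn\big(\z^k-\nabla f_{s_k}(\z^k)/J_{s_k}\big),\qquad s_k:=\max\{2^{-k}\bar s,\,s_*\}.
\end{equation}

\begin{remark}
Iteration \eqref{iter} is the proximal gradient map of \eqref{EPM}, with $s_k$ in place of $\varrho$. Indeed, for $\tau\mu\geqslant1/2$, the proximal operator of $\tau\mu\varphi$ on $[0,1]^n$ rounds each entry at $1/2$ \cite[Table 2]{ZLZL}. So the step size $\tau=1/(4J_{s_k})$ and any $\mu\geqslant2J_{s_k}$ give \eqref{iter}. Its fixed points are the P-stationary points of \cite{ZLZL} for this step size. We iterate this map directly and do not analyze the ADMM scheme of that paper.
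\end{remark}

For the initialization, let $W\sim N(0,1)$ and $U_q\sim N(0,q/(1-q))$, and define
\begin{equation}\label{def-amp}
Q(\gamma):=\E\tanh(\gamma+\sqrt\gamma W),\quad F(q):=\frac2{1-q}\E\frac{\phi(U_q)^2}{\Phi(U_q)},\quad \aamp:=\sup_{\gamma>0}\frac{\gamma}{F(Q(\gamma))}.
\end{equation}
The numerical value $\aamp\approx1.493$ is reported in \cite{BKMMZ} and is not used in any proof below. Given $\alpha_0>\aamp$, put $q_0=0$, $\gamma_{k+1}=\alpha_0F(q_k)$ and $q_{k+1}=Q(\gamma_{k+1})$. Starting from $\vv^0=\mathbf 0$ and $\rr^{-1}=\mathbf 0$, AMP computes
\begin{equation}\label{amp}
\begin{aligned}
\p^k&=\A\vv^k-(1-q_k)\rr^{k-1},\qquad r^k_j=\frac{b_j}{\sqrt{1-q_k}}\,\psi\Big(\frac{b_jp_j^k}{\sqrt{1-q_k}}\Big),\\
\vv^{k+1}&=\tanh(\A^\top\rr^k+\gamma_{k+1}\vv^k).
\end{aligned}
\end{equation}
The full method is Algorithm \ref{alg}. The constants $\alpha_1$ and $k_0$ are fixed in Lemma \ref{lem-init}.

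\begin{algorithm}[t]
\textbf{Input} $\A$, $\bb$, $\varrho$, and a constant $\alpha_0>\aamp$ with $m\geqslant\alpha_0n$.

\eIf{$m\geqslant\alpha_1n$}{Set $\z^0=\sgn(\A^\top\bb)$.}{Run $k_0$ steps of \eqref{amp} on the first $\lfloor\alpha_0n\rfloor$ measurements, and set $\z^0=\sgn(\vv^{k_0})$.}

\For{$k=0,1,\ldots,3\lceil\log n\rceil-1$}{Compute $\z^{k+1}$ by \eqref{iter}.}

\textbf{Output} the last iterate.
\caption{Sharp-peak detection with decreasing smoothing.}\label{alg}
\end{algorithm}

\subsection{Convergence analysis}
Let $d(\z)$ be the number of entries in which $\z\in\{-1,1\}^n$ differs from $\z^*$. The first result shows that a rough estimate, however it was obtained, is enough to reach the limit of Theorem \ref{thm-converse}.

\begin{theorem}\label{thm-local}
There are absolute constants $\bar s,\delta_0\in(0,1/2)$ such that the following holds under Assumption \ref{ass}. With probability at least $P_n-o(1)$, for every $\z^0\in\{-1,1\}^n$ with $d(\z^0)\leqslant\delta_0n$, iteration \eqref{iter} satisfies $\z^k=\z^*$ for all $k\geqslant3\lceil\log n\rceil$.
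\end{theorem}
\begin{proof}
If $J<\log n$, then $P_n\to0$, so we assume $J\geqslant\log n$. The sequence $s_k$ takes $O(\log\log n)$ distinct values. Hence w.h.p.\ Lemmas \ref{lem-noise} and \ref{lem-lin} hold for all of them.

Write $d_k:=d(\z^k)$, $\eta_k:=C_0(d_k/n)^{1/4}s_k^{-2}$ and $N_s(\theta):=|\{i:\xi^s_i\leqslant-1+\theta\}|$. We claim that
\begin{equation}\label{rec}
d_{k+1}\leqslant N_{s_k}(\theta)+(\eta_k/\theta)^2d_k\qquad\text{whenever }\theta>\eta_k.
\end{equation}
By \eqref{step}, a wrong entry of $\z^{k+1}$ either is counted by $N_{s_k}(\theta)$ or lies in $S:=\{i:|\e^{s_k}(\z^k-\one)_i|\geqslant\theta\}$. If $d_k=0$, then $S$ is empty. Otherwise $|S|<d_k$, since a subset of $S$ of size $d_k$ would violate Lemma \ref{lem-lin}. Applying that lemma to $S$ itself gives $\theta^2|S|\leqslant\eta_k^2d_k$, which proves \eqref{rec}.

Choose $c_1\in(0,1)$ with $C_0c_1^{1/4}\leqslant1/64$. Taking $\theta=1/2$ in \eqref{rec} gives
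\begin{equation}\label{rec2}
d_k\leqslant c_1s_k^8n\quad\Longrightarrow\quad d_{k+1}\leqslant N_{s_k}(1/2)+d_k/1024.
\end{equation}

\underline{Phase 1: $s_k>s_*$.} Here $s_k\leqslant\bar s$. By Lemma \ref{lem-noise} 1), if $\bar s$ is small and $n$ is large, then $|\beta|\leqslant1/4$. So $N_{s_k}(1/2)$ is at most the number of $i$ with $g_i\leqslant-c/\sqrt{s_k}$. Decrease $\bar s$ until $\Phi(-c/\sqrt s)\leqslant c_1s^8/1024$ for all $s\leqslant\bar s$. Since $s_k\geqslant\vartheta$, Hoeffding's inequality shows that w.h.p.\ $N_{s_k}(1/2)\leqslant c_1s_k^8n/512$ throughout this phase.

Set $\delta_0:=c_1\bar s^8$. The premise of \eqref{rec2} holds at $k=0$. It passes from $k$ to $k+1$, because $s_{k+1}\geqslant s_k/2$ and $1/512+1/1024<2^{-8}$. For large $n$, this phase lasts at most $\lceil\log n\rceil$ steps.

\underline{Phase 2: $s_k=s_*$.} At this level $\beta=o(1)$ and $\sigma^2\leqslant2/\log n$. This follows from Lemma \ref{lem-noise} 2) if $\varrho\geqslant\vartheta$, and from 1) otherwise. Since $\Phi(-\sqrt{(\log n)/2}/4)\leqslant n^{-1/64}$, Markov's inequality gives $N_{s_*}(1/2)\leqslant n^{0.99}$ w.h.p. The premise of \eqref{rec2} is therefore preserved, and after $\lceil\log n\rceil$ further steps $d_k\leqslant2n^{0.99}$.

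\underline{Phase 3: termination.} While $d_k\leqslant2n^{0.99}$, we have $\eta_k\leqslant Cn^{-1/400}\vartheta^{-2}\leqslant\vartheta/32$ for large $n$. On the event $N_{s_*}(\vartheta)=0$, inequality \eqref{rec} with $\theta=\vartheta$ gives $d_{k+1}\leqslant d_k/1024$. So $d_k$ vanishes within $\lceil\log n\rceil$ more steps and stays zero. If $\varrho\geqslant\vartheta$, this event has probability $P_n+o(1)$ by Corollary \ref{cor-prob}. If $\varrho<\vartheta$, then $\sigma^2\leqslant C/\log^2n$ and the event holds w.h.p.
\end{proof}

It remains to find a starting point.

\begin{lemma}\label{lem-amp}
We have $\aamp<1.9$. If $\alpha_0>\aamp$, then $q_k\to1$.
\end{lemma}
\begin{proof}
A square contains its inscribed disc, so $(2\Phi(u)-1)^2\geqslant1-e^{-u^2/2}$. Equivalently, $4\Phi(u)\Phi(-u)\leqslant e^{-u^2/2}$. By the symmetry of $U_q$,
$$F(q)=\frac1{1-q}\E\frac{\phi(U_q)^2}{\Phi(U_q)\Phi(-U_q)}\geqslant\frac{2\,\E e^{-U_q^2/2}}{\pi(1-q)}=\frac2{\pi\sqrt{1-q}}.$$
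The density of $N(\gamma,\gamma)$ relative to $N(0,\gamma)$ is $e^{x-\gamma/2}$. This gives
\begin{equation}\label{nishi}
1-Q(\gamma)=1-\E\tanh^2(\gamma+\sqrt\gamma W)=e^{-\gamma/2}\,\E\,{\rm sech}(\sqrt\gamma W)\leqslant e^{-\gamma/2}\sqrt{\pi/(2\gamma)}.
\end{equation}
Hence $\gamma/F(Q(\gamma))\leqslant(\pi/2)^{5/4}\gamma^{3/4}e^{-\gamma/4}\leqslant(\pi/2)^{5/4}(3/e)^{3/4}<1.9$. Finally, $\gamma_1=2\alpha_0/\pi>0$ and $\gamma_{k+1}\geqslant(\alpha_0/\aamp)\gamma_k$. So $\gamma_k\to\infty$, and \eqref{nishi} gives $q_k\to1$.
\end{proof}

\begin{lemma}\label{lem-init}
Fix $\alpha_0>\aamp$. Choose $\alpha_1$ with $\Phi(-\sqrt{\alpha_1}/2)<\delta_0$ and $k_0$ with $1-q_{k_0}<\delta_0$. If $m\geqslant\alpha_0n$ and $J\geqslant\log n$, then w.h.p.\ the point $\z^0$ of Algorithm \ref{alg} satisfies $d(\z^0)\leqslant\delta_0n$.
\end{lemma}
\begin{proof}
\underline{Case 1: $\alpha\geqslant\alpha_1$.} By \eqref{dec}, $\A^\top\bb=(\sum_jw_j/n)\one+\sqrt\alpha\,\bPi\g$ with $\g$ standard Gaussian. Moreover, $\E w=\sqrt{2/(\pi(1+\varrho^2))}>0.56$. So w.h.p.\ a wrong sign requires $g_i\leqslant-\sqrt{\alpha_1}/2$, and the law of large numbers applies.

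\underline{Case 2: $\alpha<\alpha_1$.} Now $\varrho\leqslant C\alpha_1/\log n$ by Lemma \ref{lem-noise}. Hence w.h.p.\ only $o(n)$ indices have $b_j\neq\sgn t_j$. Let $R_k(p,t)$ be the expression for $r_j^k$ in \eqref{amp}, with $p$ in place of $p_j^k$ and $\sgn t$ in place of $b_j$. This function jumps at $t=0$, so we approximate it. Let $R_k^\epsilon$ be obtained by clipping $p$ to $[-1/\epsilon,1/\epsilon]$ and interpolating linearly in $t$ on $[-\epsilon,\epsilon]$. It is Lipschitz. Uniformly in $\epsilon$, it has $|\partial_1R_k^\epsilon|\leqslant1/(1-q_k)$ and grows at most linearly in $p$. We mark by $\epsilon$ the iterates \eqref{SE} and the limit variables that it generates.

We show by induction that $(\E V_k^\epsilon,\E(V_k^\epsilon)^2)\to(q_k,q_k)$ as $\epsilon\to0$. This is clear for $k=0$. If it holds for $k$, then $(Y_k^\epsilon,T)$ tends in law to a pair $(Y,T)$ with $Y\sim N(0,q_k)$ and $T\mid Y\sim N(Y,1-q_k)$. For this pair, the formulas for a truncated Gaussian give
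$$\E R_k(Y,T)^2=-\E\,\partial_1R_k(Y,T)=\frac{\E[(T-Y)R_k(Y,T)]}{1-q_k}=F(q_k).$$
By dominated convergence, $\E(R_k^\epsilon)^2$ and $-\E\partial_1R_k^\epsilon$ tend to $F(q_k)$. So does $\E\partial_2R_k^\epsilon$, after Gaussian integration by parts in $T$ given $Y_k^\epsilon$. Thus $V_{k+1}^\epsilon$ tends in law to $\tanh(\gamma_{k+1}+\sqrt{\gamma_{k+1}}W)$, and \eqref{nishi} completes the induction. In particular, the coefficients in \eqref{SE} tend to those in \eqref{amp}.

We now compare the two iterations for $k\leqslant k_0$. Let $\mathcal B$ be the set of $j$ with $|t_j|<\epsilon$, or $|p_j^{k,\epsilon}|>1/\epsilon$, or $b_j\neq\sgn t_j$. For a constant $C_k$ independent of $\epsilon$,
$$\|\rr^k-\rr^{k,\epsilon}\|\leqslant\frac{\|\p^k-\p^{k,\epsilon}\|}{1-q_k}+C_k\Big(\sum_{j\in\mathcal B}(1+|p_j^{k,\epsilon}|)^2\Big)^{1/2}.$$
By the Wasserstein convergence of $(\p^{k,\epsilon},\bt)$, the last sum divided by $n$ tends to zero in probability as $n\to\infty$ and then $\epsilon\to0$. The other updates are Lipschitz, since $\|\A\|$ is bounded w.h.p. Induction on $k$ gives $\|\vv^{k_0}-\vv^{k_0,\epsilon}\|^2/n\to0$ in the same sense. Therefore $\|\vv^{k_0}-\one\|^2/n\to1-q_{k_0}<\delta_0$ in probability. Each wrong sign contributes at least one to $\|\vv^{k_0}-\one\|^2$, which proves the claim.
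\end{proof}

We can now state the main result.

\begin{theorem}[Optimal exact recovery]\label{thm-main}
Suppose Assumption \ref{ass} holds and $m\geqslant\alpha_0n$ for a constant $\alpha_0>\aamp$. Then, uniformly in $\z^*\in\{-1,1\}^n$,
$$\PP(\text{Algorithm \ref{alg} returns }\z^*)=P_{\rm opt}+o(1)=\exp\big(-n\Phi(-\sqrt J)\big)+o(1).$$
The algorithm uses $O(mn\log n)$ arithmetic operations and evaluations of $\psi$ and $\tanh$. It also uses $O(\log\log n)$ one-dimensional integrals that do not depend on the data.
\end{theorem}
\begin{proof}
The algorithm commutes with sign changes of the columns of $\A$. So its success probability does not depend on $\z^*$ and is at most $P_{\rm opt}$. Theorem \ref{thm-converse} gives the upper bound. The lower bound is trivial if $J<\log n$, and otherwise follows from Lemma \ref{lem-init} and Theorem \ref{thm-local}. Each step needs two matrix--vector products.
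\end{proof}

\begin{corollary}
Under the conditions of Theorem \ref{thm-main}, the following statements hold.
\begin{itemize}
\item[1)] If $J=2\log n-\log\log n+x+o(1)$ for a fixed $x$, then both Algorithm \ref{alg} and ML succeed with limiting probability $\exp(-e^{-x/2}/(2\sqrt\pi))$.
\item[2)] If $\varrho>0$ and $J-2\log n+\log\log n\to\infty$, then w.h.p.\ the output is the unique global minimizer of \eqref{ML}.
\item[3)] Let $\alpha$ be bounded, fix $\epsilon\in(0,1)$, and put $\kappa:=\sqrt{2/\pi}\int\phi^2/\Phi\approx0.72$. If $\varrho\leqslant(1-\epsilon)\kappa\alpha/(2\log n)$, in particular if $\varrho=0$, then Algorithm \ref{alg} succeeds w.h.p. If $\varrho\geqslant(1+\epsilon)\kappa\alpha/(2\log n)$, then $P_{\rm opt}\to0$.
\end{itemize}
\end{corollary}
\begin{proof}
1) This follows from $\Phi(-u)\sim\phi(u)/u$ as $u\to\infty$.

2) Here $P_n\to1$. For uniform $\z^*$, the success probability is the expected posterior mass of the output. So w.h.p.\ this mass exceeds $1/2$, and the output is the unique minimizer. By sign symmetry, the same holds for each fixed $\z^*$.

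3) By \eqref{def-J}, we always have $J\leqslant\kappa\alpha/\varrho$, and $J\sim\kappa\alpha/\varrho$ as $\varrho\to0$.
\end{proof}

Theorem \ref{thm-local} also determines $P_{\rm opt}$ below the message-passing threshold. Let $H$ denote Shannon entropy. Define $\ait$ as the infimum of those $\alpha'$ for which $H(\z^*\mid\A,\bb)=o(n)$ when $\z^*$ is uniform, $\varrho=0$ and $m=\lfloor\alpha'n\rfloor$. The formula of \cite{BKMMZ} gives the numerical value $\ait\approx1.25$.

\begin{corollary}
If Assumption \ref{ass} holds and $m\geqslant\alpha_0n$ for a constant $\alpha_0>\ait$, then $P_{\rm opt}=P_n+o(1)$.
\end{corollary}
\begin{proof}
By Theorems \ref{thm-converse} and \ref{thm-local}, it suffices to find a point with at most $\delta_0n$ errors when $J\geqslant\log n$, with no limit on time. By Case 1 of Lemma \ref{lem-init}, we may assume $\alpha<\alpha_1$, so $\varrho\to0$. Fix $\alpha'\in(\ait,\alpha_0)$, and let $(\A',\bb')$ be the first $\lfloor\alpha'n\rfloor$ measurements. Each label differs from its noiseless value with probability $o(1)$, so
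$$H(\z^*\mid\A',\bb')\leqslant H(\z^*\mid\A',\sgn(\A'\z^*))+H(\sgn(\A'\z^*)\mid\bb')=o(n).$$
By Markov's inequality, for any fixed $\epsilon>0$, w.h.p.\ $\z^*$ is among the at most $e^{\epsilon n}$ points of posterior mass at least $e^{-\epsilon n}$. From this list, select a point that disagrees with the fewest remaining labels. The signal disagrees with each such label with probability $o(1)$. A point with more than $\delta_0n$ errors does so with probability at least $\arccos(1-2\delta_0)/\pi-o(1)$. For small $\epsilon$, Hoeffding's inequality and a union bound over the list show that w.h.p.\ no such point is selected.
\end{proof}

\section{Conclusion}\label{sec5}
For real Gaussian channels with noise level at most one and $m/n$ above the message-passing threshold by a fixed margin, sharp-peak iterations initialized by AMP recover the whole signal asymptotically as often as exhaustive ML search. At bounded $m/n$, the convex models \eqref{CR} keep a positive bit error rate however small the noise is. The results are asymptotic, and the constants $\bar s$, $\delta_0$ and $c_*$ have not been optimized. We have not treated the complex channel matrices used in the experiments of \cite{ZLZL}, and we give no efficient algorithm for $\ait<m/n\leqslant\aamp$. By Theorem \ref{thm-local}, the only obstacle in that range is to find a point with a small constant fraction of wrong bits.

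\end{document}
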